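# Strong-Norm Errors of Regularized Solutions at the Prediction-Optimal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_{n\alpha}$ be the regularized solution of a first-kind equation $\mathscr Ku=f$ with $n$ noisy values of $f$, and let $\alpha$ be optimal, up to a constant, for the $L^2$ error in $f$. We ask how good $u_{n\alpha}$ is in a stronger norm $W_\mu$ when the Fourier coefficients of $f$ follow no regular pattern. We assume eigenvalues of order $i^{-2p}$, a quadrature condition with error $O(1/n)$, an admissible range of $\mu$, and minimal smoothness of $f$. It is shown that the expected $W_\mu$ error is then equivalent to an explicit power mean of the best $W_\mu$ errors at smaller sample sizes. Consequently, if $f$ has smoothness index $\mu<\bar s<2$, the sample sizes at which $\alpha$ is within a factor $L$ of optimal in $W_\mu$ have an upper logarithmic density whose limit, as $L\to\infty$, is at least

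$$\frac{(2-\bar s)(2p\mu+1)}{(2-\mu)(2p\bar s+1)}.$$

This constant is attained. Sharp bounds are also obtained for losses of size $n^\eta$ and for iterated regularization.

**1. Introduction.** We are concerned with the equation

$$\mathscr Ku(x)=\int_0^1K(x,t)u(t)\,dt=f(x),\qquad 0\le x\le1,$$

when all that is known of $f$ is the data $d_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. Let $W$ be a Hilbert space on which each functional $u\mapsto\mathscr Ku(x)$ is bounded. Starting from $u^0=0$, let $u^l\in W$ minimize

$$\frac1n\sum_{i=1}^n(\mathscr Ku(x_i)-d_i)^2+\alpha\|u-u^{l-1}\|_W^2. \tag{1.1}$$

Fix $m\ge1$ and put $u_{n\alpha}=u^m$. The main case is $m=1$, ordinary Tikhonov regularization.

Errors will be measured in the norms used by Lukas [10]. Let $\xi_x\in W$ represent $u\mapsto\mathscr Ku(x)$, and suppose that $Q(x,y)=(\xi_x,\xi_y)_W$ is continuous. The integral operator $\mathscr Q$ with this kernel has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $L^2$-orthonormal eigenfunctions $\phi_i$. For $\kappa\ge0$, the space $H_\kappa$ consists of those $g$ in the closed span of the $\phi_i$ for which

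$$\|g\|_\kappa^2=\sum_i(g,\phi_i)^2\lambda_i^{-\kappa}<\infty.$$

In particular $H_1=\mathscr K(W)$. The corresponding space $W_\kappa$ of solutions has norm $\|\mathscr Ku\|_\kappa$. Write

$$e_\kappa(n,\alpha)=E\|u_{n\alpha}-\mathscr K^\dagger f\|_{W_\kappa}^2=E\|\mathscr Ku_{n\alpha}-f\|_\kappa^2,\qquad \bar e_\kappa(n)=\inf_{\alpha>0}e_\kappa(n,\alpha).$$

Thus $e_0$ is the prediction error and $e_1$ is the error in $W$. A sequence $\alpha(n)$ is called *optimal in $W_\kappa$* if $e_\kappa(n,\alpha(n))/\bar e_\kappa(n)$ is bounded for large $n$.

Cross-validation and related methods aim at $e_0$, although one usually wants $e_\mu$ to be small for some $\mu>0$. Let $\bar s=\sup\{s:f\in H_s\}$. For $m=1$, Lukas [10, Corollary 2.2] found that these aims agree if $\mu<\bar s<2$ and $(f,\phi_i)^2$ behaves like a power of $\lambda_i$. For a different purpose, he also constructed a lacunary $f$ whose bias is abnormally small along a sequence of $\alpha$ [10, (3.4)]. Together these suggest a question. *For an arbitrary fixed $f$, how often is the parameter that is optimal in $W_0$ also optimal in $W_\mu$?*

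We answer this under the assumptions of Section 2. Theorem 2.1 determines the $W_\mu$ error at that parameter from the sequence $\bar e_\mu(n)$ alone. Theorem 2.2 deduces that, when $\mu<\bar s<2m$, the two aims agree on a set of sample sizes of positive upper logarithmic density. Theorem 2.3 shows that the density is sharp, and that Lukas's lacunary function is extremal.

Wahba and Wang [12] and Lukas [11] studied the dependence on the norm for classes of solutions with prescribed decay of the coefficients. Li and Werner [9] proved that minimizing an estimate of the prediction error gives minimax rates over smoothness classes, which is not a comparison with $\bar e_\mu(n)$ for the given $f$. For spectral cut-off, strong-norm oracle bounds are given in [3], [5] and [8]. The closest work is that of Blanchard, Hoffmann and Reiß [4] on general filters. They bound the strong error by the larger of the strong oracle error and a rescaled weak oracle error. They also obtain an oracle inequality for Landweber iteration on a restricted class of signals, and show by example that such an inequality can fail. We know of no earlier two-sided formula in terms of $\bar e_\mu$ for arbitrary $f$, and of no earlier result on how often failure occurs.

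The perturbation argument of Section 3 follows Cox [6] and Lukas [10]. The use of balanced parameters and the splitting (4.2) are in the spirit of [3] and [4]. Formula (2.2) resembles Holmstedt's formula for $K$-functionals [7], and the form of Theorem 2.2 was suggested by Barry's density theorem for entire functions [2]. Neither of these two results is used.

**2. Main Results.** We write $g\lesssim h$ if $g\le Ch$, and $g\approx h$ if also $h\lesssim g$. Constants may depend on the problem, on $f$, and on fixed parameters such as $m$, $\mu$ and $L$, but not on the sample size or on $\alpha$. The following are in force throughout.

*Assumptions.* 2.1. $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$, with $\sigma>0$ fixed.

2.2. $\lambda_i\approx i^{-2p}$, where $p>1/2$. We put $\beta=1/(2p)$.

2.3. Let $\langle g,h\rangle_n=n^{-1}\sum_ig(x_i)h(x_i)$, where the points may depend on $n$. For some $0<\nu<1-\beta/2$ and $k>0$,

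$$|(g,h)-\langle g,h\rangle_n|\le k_n\|g\|_\nu\|h\|_\nu,\qquad g,h\in H_1,\quad k_n=k/n.$$

2.4. $0<\mu<2-\nu-\beta$, and $0\ne f\in H_\nu\cap H_\mu$.

These are the hypotheses of [10], with the order of $k_n$ specified. For instance, Assumption 2.3 holds with $\nu=1/l$ when the points are uniformly spaced and $\mathscr K$ maps $W$ boundedly into the Sobolev space $W^{l,2}$, $l\ge2$ [10, Section 2]. The assumption makes evaluation at each $x_i$ bounded in the $H_\nu$ norm. Evaluation, and the assumption itself, therefore extend by continuity to $H_\nu$, and $f(x_i)$ is understood in this sense.

Define

$$q=2m,\qquad c=\frac{q-\mu}{q+\beta},\qquad r=\frac1{1-c}=\frac{q+\beta}{\mu+\beta},\qquad \gamma=\frac q{q+\mu+\beta}-c. \tag{2.1}$$

Note that $\gamma=\mu(\mu+\beta)/[(q+\beta)(q+\mu+\beta)]>0$.

**THEOREM 2.1.** *Under Assumptions 2.1–2.4, fix $L\ge1$. For all sufficiently large $N$, and every $\alpha$ such that $e_0(N,\alpha)\le L\bar e_0(N)$,*

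$$e_\mu(N,\alpha)\approx\Bigg(\sum_{n=1}^N\frac1n\Big[\Big(\frac nN\Big)^c\,\bar e_\mu(n)\Big]^r\Bigg)^{1/r}. \tag{2.2}$$

*Proof.* Theorems 3.1 and 4.1 give $e_\mu(N,\alpha)\approx F(N)$, with $F$ defined by (4.1). By Theorem 3.1 and Lemma 5.1, the function $\rho$ in (4.1) satisfies $\rho(t)\approx\bar e_\mu(n)$ for $n\le t\le n+1$ and $n$ large. Hence the integral in (4.1) may be replaced by a sum. The initial terms contribute a bounded amount, while both the integral and the sum are bounded away from zero. □

The hypothesis on $\alpha$ may equally be imposed on the mean square error at the data points, which is the quantity that cross-validation estimates. See the remark after Theorem 3.1.

From now on $\alpha(n)$ is any sequence that is optimal in $W_0$, and

$$I_\mu(n)=e_\mu(n,\alpha(n))/\bar e_\mu(n)$$

is its inefficiency in $W_\mu$, for $n$ large. By Theorem 2.1, the order of $I_\mu(n)$ does not depend on the sequence chosen. As a simple illustration, suppose $\bar e_\mu(n)\approx n^{-\omega}$. Then $I_\mu(n)$ has order $1$, $(\log n)^{1/r}$ or $n^{\omega-c}$, according as $\omega<c$, $\omega=c$ or $\omega>c$.

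The proof of Theorem 2.1 also shows that, with the function $J$ of Section 5,

$$I_\mu(n)\approx J(t),\qquad n\le t\le n+1. \tag{2.3}$$

**COROLLARY 2.1.** (a) *The sequence $\alpha(n)$ is optimal in $W_\mu$ if and only if, for some $\epsilon>0$,*

$$\bar e_\mu(N)\gtrsim(n/N)^{c-\epsilon}\,\bar e_\mu(n)\quad\text{for all large } n\le N.$$

(b) *Suppose $\mu<\mu'<2-\nu-\beta$ and $f\in H_{\mu'}$. If $I_\mu$ is bounded on a set of sample sizes, then $I_{\mu'}$ is bounded on the same set.*

*Proof.* (a) The argument is the classical one of Bari and Stechkin [1]. For sufficiency, substitute the inequality into (2.2). Conversely, if $J\le L$ on $[1,\infty)$, then $F\approx\rho$ there, and (5.1) shows that $t^{c-\epsilon}F(t)$ is nondecreasing for $\epsilon=cL^{-r}$.

(b) Combine Theorem 3.1 with Lemmas 4.1 and 4.2. □

The upper logarithmic density of a set $G$ of positive integers is

$$\overline d(G)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in G,\ n\le N}\frac1n.$$

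The lower density is defined with $\liminf$. For finite $\bar s$, put $\omega=(\bar s-\mu)/(\bar s+\beta)$, so that $\omega<c$ exactly when $\bar s<q$.

**THEOREM 2.2.** *Under Assumptions 2.1–2.4, the following hold.*

(a) $I_\mu(n)\lesssim n^\gamma$.

(b) *If $\mu<\bar s<q$ and $0\le\eta<\gamma$, then*

$$\lim_{L\to\infty}\overline d\,\{n:I_\mu(n)\le Ln^\eta\}\ \ge\ 1-\frac\omega{c+\eta}\Big(1-\frac\eta\gamma\Big). \tag{2.4}$$

(c) *If $\bar s>q$, then $I_\mu(n)\to\infty$.*

*Proof.* By (2.3), we may pass from $I_\mu$ to $J$, and from sums to integrals, at the cost of a constant factor in $L$. Part (a) is then (5.3) with $t=1$, and part (b) follows from Theorem 5.1. For (c), choose $s<\bar s$ with $q<s\le q+\mu$. Then (5.4) gives $\rho(t)=o(t^{-c})$, whereas $F(t)\ge t^{-c}F(1)$ for $t\ge1$. □

For $\eta=0$, the right side of (2.4) is

$$D=\frac{(2m-\bar s)(2p\mu+1)}{(2m-\mu)(2p\bar s+1)}>0.$$

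So every $f$ covered by (b) has a set of sample sizes, of upper density at least $D-\epsilon$, along which $\alpha(n)$ is optimal in $W_\mu$. By Corollary 2.1(b), the same set serves for all stronger admissible norms. For example, if $m=1$, $p=2$, $\nu=1/2$, $\mu=1$ and $\bar s=3/2$, then $D=5/14$ and $\gamma=20/117$.

**THEOREM 2.3.** *Under Assumptions 2.1–2.3, let $0<\mu<2-\nu-\beta$ and $\max\{\mu,\nu\}<s<q$. For an increasing sequence of indices $i_j$, put*

$$f=\sum_j\lambda_{i_j}^{s/2}\phi_{i_j}. \tag{2.5}$$

(a) *If $i_{j+1}/i_j\to\infty$, then $\bar s=s$ and equality holds in (2.4) for $\eta=0$.*

(b) *If $\log i_{j+1}/\log i_j\to\infty$, then equality holds in (2.4) for every $0\le\eta<\gamma$. Moreover, each set in (2.4) has lower density zero, and $\limsup\log I_\mu(n)/\log n=\gamma$.*

*Proof.* The $\lambda_{i_j}$ eventually decrease faster than any geometric sequence, so $\bar s=s$. Now combine (2.3) with Theorems 2.2 and 5.2. □

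The function in [10, (3.4)] has the form (2.5) with indices among the numbers $2^{2^j}$, so it falls under (a). Note also that $D$ increases only to $(2p\mu+1)/(2p\bar s+1)<1$ as $m\to\infty$. No fixed number of iterations removes the exceptional sample sizes.

**3. Estimates of the Expected Error.** We first replace the expected error by an explicit model. In this section $0\le\kappa<2-\nu-\beta$ and $f\in H_\kappa$, which covers $\kappa=0$, $\nu$ and $\mu$. With $f_i=(f,\phi_i)$ and real $t>0$, let

$$b_\kappa(\alpha)=\sum_if_i^2\lambda_i^{-\kappa}\min\{1,(\alpha/\lambda_i)^q\},\qquad v_\kappa(t,\alpha)=t^{-1}\alpha^{-\kappa-\beta},$$

$$R_\kappa(t,\alpha)=b_\kappa(\alpha)+v_\kappa(t,\alpha),\qquad\rho_\kappa(t)=\inf_{\alpha>0}R_\kappa(t,\alpha).$$

The function $b_\kappa$ is positive, continuous and nondecreasing, and $\alpha^{-q}b_\kappa(\alpha)$ is nonincreasing. Termwise,

$$b_\kappa(\alpha)\le\alpha^{s-\kappa}\|f\|_s^2,\qquad\kappa\le s\le\kappa+q. \tag{3.1}$$

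Since $b_\kappa$ and $v_\kappa$ move in opposite directions as $\alpha$ varies,

$$\rho_\kappa(t)\ge\min\{b_\kappa(\alpha),v_\kappa(t,\alpha)\}\qquad\text{for every }\alpha>0. \tag{3.2}$$

Let $a_\kappa(t)$ be the unique $\alpha$ at which $b_\kappa(\alpha)=v_\kappa(t,\alpha)$. Then

$$v_\kappa(t,a_\kappa(t))\le\rho_\kappa(t)\le2v_\kappa(t,a_\kappa(t)). \tag{3.3}$$

Write $Q_x=Q(\cdot,x)=\sum_j\lambda_j\phi_j(x)\phi_j$. The functions $\lambda_j^{\nu/2}\phi_j$ form an orthonormal basis of $H_\nu$, on which evaluation at $x_i$ is bounded. Hence $Q_{x_i}\in H_{2-\nu}$, and all the errors below are finite. Define

$$\mathscr Q_ng=\frac1n\sum_ig(x_i)Q_{x_i},\qquad\mathscr D=(\mathscr Q+\alpha)^{-1}(\mathscr Q-\mathscr Q_n).$$

**LEMMA 3.1.** *For $g\in H_\nu$, we have $\|\mathscr Dg\|_\kappa\le k_n\alpha^{-(\kappa+\nu)/2}\|g\|_\nu$.*

*Proof.* The functional $\Delta(h)=(g,h)-\langle g,h\rangle_n$ has norm at most $k_n\|g\|_\nu$ on $H_\nu$, and

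$$\|\mathscr Dg\|_\kappa^2=\sum_j\frac{\lambda_j^{2-\kappa-\nu}}{(\lambda_j+\alpha)^2}\,\Delta(\lambda_j^{\nu/2}\phi_j)^2.$$

Each fraction is at most $\alpha^{-\kappa-\nu}$. Parseval's identity finishes the proof. □

For a constant $0<\theta\le1/2$, define $\underline\alpha_n\approx n^{-1/\nu}$ by $k_n\underline\alpha_n^{-\nu}=\theta$. If $\alpha\ge\underline\alpha_n$, then $\mathscr D$ has norm at most $1/2$ on $H_\nu$. Let

$$V_\kappa(n,\alpha)=E\|\mathscr Ku_{n\alpha}-E\mathscr Ku_{n\alpha}\|_\kappa^2.$$

**LEMMA 3.2.** *If $\alpha'\ge\alpha$, then $V_\kappa(n,\alpha')\le m^2V_\kappa(n,\alpha)$. If $\theta$ is small enough, then $V_\kappa(n,\alpha)\approx v_\kappa(n,\alpha)$ for $\underline\alpha_n\le\alpha\le1$.*

*Proof.* Let $Q_n=[Q(x_i,x_j)]$ and $\Gamma=[(Q_{x_i},Q_{x_j})_\kappa]$. Both matrices are positive semidefinite. By (1.1), $\mathscr Ku_{n\alpha}=\sum_i(P\mathbf d)_iQ_{x_i}$, where

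$$P=\sum_{l=1}^m(\alpha n)^{l-1}(Q_n+\alpha n)^{-l}.$$

Thus $V_\kappa=\sigma^2\operatorname{tr}(\Gamma P^2)$. Now $P^2$ lies between $(Q_n+\alpha n)^{-2}$ and $m^2(Q_n+\alpha n)^{-2}$ in the semidefinite order, and $(Q_n+\alpha n)^{-2}$ decreases with $\alpha$. This proves the first assertion and reduces the second to $m=1$.

In that case $V_\kappa=\sigma^2n^{-2}\sum_i\|g_i\|_\kappa^2$, where $g_i\in H_1$ solves $(\mathscr Q_n+\alpha)g_i=Q_{x_i}$. Put $h_i=(\mathscr Q+\alpha)^{-1}Q_{x_i}$. Then $g_i=h_i+\mathscr Dg_i$, so that $\|g_i\|_\nu\le2\|h_i\|_\nu$ and

$$\|g_i-h_i\|_\kappa\le2k_n\alpha^{-(\kappa+\nu)/2}\|h_i\|_\nu. \tag{3.4}$$

By Assumption 2.2 (see [10, Lemma 3.1]),

$$S_z:=\sum_j\frac{\lambda_j^{2-z}}{(\lambda_j+\alpha)^2}\approx\alpha^{-z-\beta},\qquad0<\alpha\le1,\quad0\le z<2-\beta.$$

Since $|\langle\phi_j,\phi_j\rangle_n-1|\le k_n\lambda_j^{-\nu}$, it follows that

$$\frac1n\sum_i\|h_i\|_\kappa^2=S_\kappa+O(k_nS_{\kappa+\nu})=S_\kappa(1+O(\theta)).$$

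The same holds with $\nu$ in place of $\kappa$. Hence (3.4) gives $n^{-1}\sum_i\|g_i-h_i\|_\kappa^2=O(\theta^2S_\kappa)$. For small $\theta$, the triangle inequality yields $n^{-1}\sum_i\|g_i\|_\kappa^2\approx S_\kappa$. □

**THEOREM 3.1.** *For all large $n$,*

$$e_\kappa(n,\alpha)\approx R_\kappa(n,\alpha)\quad\text{for }\alpha\ge\underline\alpha_n,\qquad\bar e_\kappa(n)\approx\rho_\kappa(n).$$

*Moreover, $\inf_{\alpha<\underline\alpha_n}e_\kappa(n,\alpha)/\bar e_\kappa(n)\to\infty$.*

*Proof.* Let $\alpha\ge\underline\alpha_n$, and put $y_l=f-E\mathscr Ku^l$ and $z_l=\alpha^l(\mathscr Q+\alpha)^{-l}f$. The normal equation for (1.1) gives $(\mathscr Q_n+\alpha)y_l=\alpha y_{l-1}$, that is,

$$y_l=\alpha(\mathscr Q+\alpha)^{-1}y_{l-1}+\mathscr Dy_l.$$

The operator $\alpha(\mathscr Q+\alpha)^{-1}$ is a contraction in every norm of the scale. Hence $\|y_l\|_\nu\le2^l\|f\|_\nu$ and

$$\|y_l-z_l\|_\kappa\le\|y_{l-1}-z_{l-1}\|_\kappa+\|\mathscr Dy_l\|_\kappa.$$

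By Lemma 3.1,

$$\|y_m-z_m\|_\kappa^2\lesssim k_n^2\alpha^{-\kappa-\nu}\lesssim n^{-1}\alpha^{-\kappa}. \tag{3.5}$$

Also $\|z_m\|_\kappa^2\approx b_\kappa(\alpha)$ and $e_\kappa=\|y_m\|_\kappa^2+V_\kappa$. If $\alpha\le1$, the right side of (3.5) is at most $v_\kappa\approx V_\kappa$, so $e_\kappa\approx R_\kappa$. If $\alpha>1$, then $b_\kappa\approx1$, while $v_\kappa$, $V_\kappa$ and (3.5) are $O(1/n)$. Again $e_\kappa\approx R_\kappa$.

Taking $s=\max\{\kappa,\nu\}$ in (3.1) gives $a_\kappa(n)\gtrsim n^{-1/(\nu+\beta)}$, so $a_\kappa(n)/\underline\alpha_n\to\infty$. For $\alpha<\underline\alpha_n$, Lemma 3.2 gives $e_\kappa(n,\alpha)\gtrsim v_\kappa(n,\underline\alpha_n)$. By (3.3), $v_\kappa(n,\underline\alpha_n)/\rho_\kappa(n)\to\infty$. The remaining assertions follow. □

*Remark.* Let $\tilde e$ be defined like $e_0$, but with the inner product $\langle\cdot,\cdot\rangle_n$. For $\alpha\ge\underline\alpha_n$, Assumption 2.3 gives

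$$|\tilde e-e_0|\le k_ne_\nu=O(n^{-1}+\theta v_0).$$

Their variance parts differ by at most $k_nV_\nu$, which is $O(\theta v_0)$ if also $\alpha\le1$. Furthermore $n\rho_0(n)\to\infty$, and the trace argument of Lemma 3.2 applies to $\tilde e$. So, after decreasing $\theta$, Theorem 3.1 holds with $\tilde e$ in place of $e_0$.

**4. Estimates of the Error at the Prediction-Optimal Parameter.** Write $\rho=\rho_\mu$. This function is nonincreasing and at most $\|f\|_\mu^2$. Define

$$w(t)=(t^c\rho(t))^r,\qquad Z(N)=\int_0^Nw(t)\frac{dt}t,\qquad F(N)=N^{-c}\big(cr\,Z(N)\big)^{1/r}. \tag{4.1}$$

Thus $F(N)^r$ is the mean of $\rho(Nu)^r$ with respect to the probability measure $d(u^{cr})$ on $(0,1)$. In particular $F\ge\rho$.

Throughout this section $a=a_0(N)$, so that $b_0(a)=v_0(N,a)$ and $a^{-\mu}b_0(a)=v_\mu(N,a)$. Splitting the sum for $b_\mu(\alpha)$ at $\lambda_i=y$ gives

$$b_\mu(\alpha)\le y^{-\mu}b_0(\alpha)+b_\mu(y),\qquad\alpha,y>0. \tag{4.2}$$

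It follows that

$$b_\mu(a)\le\rho(N). \tag{4.3}$$

Indeed, $b_\mu(a)\le b_\mu(y)$ for $y\ge a$. For $y<a$ we have $y^{-\mu}b_0(a)\le v_\mu(N,y)$, so (4.2) gives $b_\mu(a)\le R_\mu(N,y)$.

**LEMMA 4.1.** *If $R_0(N,\alpha)\le L\rho_0(N)$, then $R_\mu(N,\alpha)\approx R_\mu(N,a)$.*

*Proof.* By (3.3), $b_0(\alpha)\le2Lb_0(a)$ and $v_0(N,\alpha)\le2Lv_0(N,a)$. The second inequality gives $\alpha\gtrsim a$, so $v_\mu(N,\alpha)\lesssim v_\mu(N,a)$. The first, with $y=a$ in (4.2), gives $b_\mu(\alpha)\lesssim R_\mu(N,a)$. This proves the upper bound.

For the lower bound, let $C^q=4L$. If $\alpha\le Ca$, then $\alpha\approx a$ and the claim is clear. If $\alpha>Ca$, the terms with $\lambda_i\ge Ca$ contribute to $b_0(a)$ at most

$$C^{-q}b_0(Ca)\le C^{-q}b_0(\alpha)\le\tfrac12b_0(a).$$

The other terms show that $b_\mu(a)\ge\frac12(Ca)^{-\mu}b_0(a)\approx v_\mu(N,a)$. Therefore $R_\mu(N,a)\lesssim b_\mu(a)\le b_\mu(\alpha)$. □

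**THEOREM 4.1.** *If $R_0(N,\alpha)\le L\rho_0(N)$, then $R_\mu(N,\alpha)\approx F(N)$. The constants depend only on $q,\mu,\beta$ and $L$.*

*Proof.* By Lemma 4.1 we may take $\alpha=a$. The exponents in (2.1) satisfy

$$(t^cv_\mu(t,y))^r=t^{-1}y^{-q-\beta},\qquad t,y>0. \tag{4.4}$$

Put

$$A=a^{-q}b_0(a)=N^{-1}a^{-q-\beta}=(N^cv_\mu(N,a))^r.$$

We will prove that

$$A\lesssim Z(N)\lesssim A+w(N). \tag{4.5}$$

This suffices. The first inequality gives $v_\mu(N,a)\lesssim F(N)$, and (4.3) gives $b_\mu(a)\le F(N)$. The second gives $F(N)\lesssim v_\mu(N,a)+\rho(N)\le2R_\mu(N,a)$.

To prove the first inequality, let $T(y)=\sum_{\lambda_i\le y}f_i^2$. Then

$$A=\sum_if_i^2\max\{\lambda_i,a\}^{-q}=q\int_a^\infty y^{-q}T(y)\frac{dy}y. \tag{4.6}$$

To each $y$ assign the sample size $t_y=1/(y^\beta T(y))$, with $t_y=\infty$ if $T(y)=0$. Where $t_y>N$, we have $T(y)\le N^{-1}y^{-\beta}$. These $y$ contribute to (4.6) at most

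$$q\int_a^\infty N^{-1}y^{-q-\beta}\frac{dy}y=\frac q{q+\beta}A.$$

Where $t_y\le N$, we have $b_\mu(y)\ge y^{-\mu}T(y)=v_\mu(t_y,y)$. By (3.2) and (4.4),

$$w(t_y)\ge t_y^{-1}y^{-q-\beta}=y^{-q}T(y).$$

The map $y\mapsto t_y$ is strictly decreasing where it is finite, and $dt_y/t_y=-\beta\,dy/y$ on each interval that contains no eigenvalue. Hence these $y$ contribute at most $(q/\beta)Z(N)$. Since $q/(q+\beta)<1$, we obtain $A\lesssim Z(N)$.

To prove the second inequality, substitute $y=a_\mu(t)$ in $Z(N)$, so that $1/t=y^{\mu+\beta}b_\mu(y)$. Then $\log t$ is a decreasing function of $\log y$ with Lipschitz constant $q+\mu+\beta$. By (3.3) and (4.4), $w(t)\le2^ry^{\mu-q}b_\mu(y)$. With $a_*=a_\mu(N)$, termwise integration and $0<\mu<q$ give

$$\begin{aligned}Z(N)&\lesssim\int_{a_*}^\infty y^{\mu-q}b_\mu(y)\frac{dy}y\\&\lesssim\sum_{\lambda_i>a_*}f_i^2\lambda_i^{-q}+a_*^{\mu-q}\sum_{\lambda_i\le a_*}f_i^2\lambda_i^{-\mu}\\&\le a_*^{-q}b_0(a_*)+a_*^{\mu-q}b_\mu(a_*).\end{aligned}$$

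The last term equals $N^{-1}a_*^{-q-\beta}$, which is at most $w(N)$ by (3.3) and (4.4). If $a_*\ge a$, the term before it is at most $A$, because $y^{-q}b_0(y)$ is nonincreasing. If $a_*<a$, then $b_0(a_*)\le N^{-1}a_*^{-\beta}$, so that term too is at most $w(N)$. This proves (4.5). □

**LEMMA 4.2.** *Let $\mu<\mu'<q$ and $f\in H_{\mu'}$. If $R_\mu(N,a)/\rho_\mu(N)$ is bounded on a set of $N$, then so is $R_{\mu'}(N,a)/\rho_{\mu'}(N)$.*

*Proof.* Put $\chi_\mu=b_\mu(a)/v_\mu(N,a)$. By (4.3), the first ratio is at most $1+1/\chi_\mu$. Conversely, suppose that it is at most $L$, and let $C^{\mu+\beta}=2L$. Then

$$v_\mu(N,a)\le LR_\mu(N,Ca)\le LC^qb_\mu(a)+\tfrac12v_\mu(N,a),$$

so $\chi_\mu\gtrsim1$. The ratio is therefore bounded exactly when $\chi_\mu$ is bounded away from zero, and likewise for $\mu'$.

Finally, $\chi_\mu=\sum_i\pi_i(a/\lambda_i)^\mu$, where the weights $\pi_i=f_i^2\min\{1,(a/\lambda_i)^q\}/b_0(a)$ sum to 1. Jensen's inequality gives $\chi_{\mu'}\ge\chi_\mu^{\mu'/\mu}$. □

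**5. Estimates of the Inefficiency.** Define $J=F/\rho\ge1$, so that $J^r=crZ/w$.

**LEMMA 5.1.** *The functions $\rho$ and $F$ are nonincreasing, while $t^{c+\gamma}\rho(t)$ and $t^{c+\gamma}F(t)$ are nondecreasing. Furthermore,*

$$\frac{d\log F}{d\log t}=-c(1-J^{-r}), \tag{5.1}$$

$$c\int_1^N(1-J(t)^{-r})\frac{dt}t+\log J(N)=\log\frac{F(1)}{\rho(N)}, \tag{5.2}$$

*and, for $N\ge t$,*

$$J(N)^r\le(N/t)^{\gamma r}\big(J(t)^r+c/\gamma\big). \tag{5.3}$$

*Proof.* For $N\ge t$, let $C=(N/t)^{1/(q+\mu+\beta)}$. Then $R_\mu(t,C\alpha)\le C^qR_\mu(N,\alpha)$ for every $\alpha$, so $\rho(t)\le(N/t)^{c+\gamma}\rho(N)$. In particular $\rho$ is continuous. The function $F$ inherits both monotonicity properties, being a power mean of dilates of $\rho$.

Differentiating (4.1) gives (5.1), and integrating (5.1) gives (5.2). Lastly, $w(u)\le(N/u)^{\gamma r}w(N)$ for $u\le N$. Substituting this into

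$$crZ(N)=J(t)^rw(t)+cr\int_t^Nw(u)\frac{du}u$$

proves (5.3). □

By (5.1), whenever the inefficiency is large, $F$ is falling at almost its greatest possible rate $t^{-c}$. The next lemma limits how far it can fall.

**LEMMA 5.2.** *Suppose $\mu<\bar s<q$ and $\epsilon>0$. There is a sequence $N_j\to\infty$ such that $\rho(N_j)\ge N_j^{-\omega-\epsilon}$ and $J(N_j)\lesssim N_j^{2\epsilon}$.*

*Proof.* Write $\omega_s=(s-\mu)/(s+\beta)$. If $f\in H_s$ and $\mu\le s\le\mu+q$, then (3.1) with $\alpha=t^{-1/(s+\beta)}$ gives

$$\rho(t)\lesssim t^{-\omega_s},\qquad t>0. \tag{5.4}$$

For $\mu<s<\bar s$ we have $\omega_s<c$, so (4.1) gives the same bound for $F$. Hence $F(t)\lesssim t^{-\omega+\epsilon}$ for $t\ge1$.

Now let $s>\bar s$. As in [10, Theorem 3.2], there are arbitrarily small $\alpha$ with $b_\mu(\alpha)\ge\alpha^{s-\mu}$. For otherwise $\sum_{\lambda_i\le\alpha}f_i^2\lambda_i^{-\mu}=O(\alpha^{s-\mu})$, and summation over dyadic blocks would put $f$ in $H_{s'}$ for every $s'<s$. For such $\alpha$, take $N=\alpha^{-s-\beta}$. Then (3.2) gives $\rho(N)\ge N^{-\omega_s}$. Choosing $s$ close to $\bar s$ proves both assertions. □

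For $L>1$ and $0\le\eta<\gamma$, let

$$X=\{t\ge1:J(t)>Lt^\eta\},\qquad\Lambda(N)=\int_{X\cap[1,N]}\frac{dt}t.$$

**THEOREM 5.1.** *If $\mu<\bar s<q$, then*

$$\liminf_{N\to\infty}\frac{\Lambda(N)}{\log N}\le\frac\omega{c(1-L^{-r})+\eta}\Big(1-\frac\eta\gamma\Big).$$

*Proof.* We first show that

$$\big(c(1-L^{-r})+\eta\big)\Lambda(N)\le\log\frac{F(1)}{\rho(N)}. \tag{5.5}$$

This is clear if $X\cap[1,N]$ is empty. Otherwise let $N^*$ be its supremum, and apply (5.2) at $N^*$. The integrand there is nonnegative, and is at least $1-L^{-r}$ on $X$. Also $\log J(N^*)\ge\eta\log N^*\ge\eta\Lambda(N)$ and $\rho(N^*)\ge\rho(N)$. This gives (5.5).

Take $0<\epsilon<\gamma/3$, let $N_j$ be as in Lemma 5.2, and put

$$N_j'=N_j^{(\gamma-3\epsilon)/(\gamma-\eta)}.$$

If $N_j\le t\le N_j'$, then (5.3) gives

$$J(t)t^{-\eta}\lesssim t^{\gamma-\eta}N_j^{2\epsilon-\gamma}\le N_j^{-\epsilon}.$$

So, for large $j$, no such $t$ lies in $X$. Hence $\Lambda(N_j')\le\Lambda(N_j)$, which is also true if $N_j'<N_j$. By (5.5),

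$$\limsup_{j\to\infty}\frac{\Lambda(N_j')}{\log N_j'}\le\frac{\omega+\epsilon}{c(1-L^{-r})+\eta}\cdot\frac{\gamma-\eta}{\gamma-3\epsilon}.$$

Now let $\epsilon\to0$. □

It remains to bound $\Lambda$ from below for lacunary functions.

**THEOREM 5.2.** *Let $f$ be given by (2.5), with $\max\{\mu,\nu\}<s<q$, and let $L>1$.*

(a) *If $i_{j+1}/i_j\to\infty$ and $\eta=0$, then $\liminf\Lambda(N)/\log N\ge\omega/c$.*

(b) *If $\log i_{j+1}/\log i_j\to\infty$ and $0\le\eta<\gamma$, then*

$$\liminf_{N\to\infty}\frac{\Lambda(N)}{\log N}\ge\frac\omega{c+\eta}\Big(1-\frac\eta\gamma\Big),\qquad\limsup_{N\to\infty}\frac{\Lambda(N)}{\log N}=1.$$

*Proof.* Put $\ell_j=\lambda_{i_j}$ and $n_j=\ell_j^{-s-\beta}$, so that $\ell_j^{s-\mu}=n_j^{-\omega}$. Since $b_\mu(\ell_j)\ge n_j^{-\omega}=v_\mu(n_j,\ell_j)$, (3.2) gives $\rho(n_j)\ge n_j^{-\omega}$. As $t^cF(t)$ is nondecreasing,

$$F(t)\ge n_j^{-\omega}(n_j/t)^c,\qquad t\ge n_j.$$

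On the other hand, $\ell_{j+1}/\ell_j\to0$ and $\mu<s<q$, so

$$b_\mu(\alpha)\le\alpha^q\sum_{l\le j}\ell_l^{s-\mu-q}+\sum_{l>j}\ell_l^{s-\mu}\lesssim n_j^{-\omega}(\alpha/\ell_j)^q+n_{j+1}^{-\omega}.$$

The choice $\alpha=\ell_j(n_j/t)^{1/(q+\mu+\beta)}$ yields

$$\rho(t)\lesssim n_j^{-\omega}(n_j/t)^{c+\gamma}+n_{j+1}^{-\omega}.$$

In terms of $z=\log t$ and $z_j=\log n_j$, we conclude that for $z\ge z_j$,

$$\log J(t)\ge\min\{\gamma(z-z_j),\ \omega(z_{j+1}-z_j)-c(z-z_j)\}-O(1). \tag{5.6}$$

(a) Here $z_{j+1}-z_j\to\infty$. By (5.6), there is a constant $C$ such that $\log X$ contains every interval

$$\big[z_j+C,\ z_j+(\omega/c)(z_{j+1}-z_j)-C\big].$$

Up to bounded end pieces, this is the initial fraction $\omega/c$ of $[z_j,z_{j+1}]$. So for $z_j\le\log N\le z_{j+1}$ we have $\Lambda(N)\ge(\omega/c)\log N-O(j)$. Since $j=o(z_j)$, the result follows.

(b) Here $z_{j+1}/z_j\to\infty$. By (5.6) and $\omega<c$, for large $j$ the set $\log X$ contains $[z_j^-,z_j^+]$, where

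$$z_j^-=\frac\gamma{\gamma-\eta}z_j+C,\qquad z_j^+=\frac\omega{c+\eta}z_{j+1}.$$

Note that $z_j^-=o(z_j^+)$ and $z_j^+<z_{j+1}^-$. The proportion of $[0,z]$ covered by these intervals increases on each of them and decreases between them. At $z=z_j^+$ it tends to 1. At $z=z_{j+1}^-$ it is at least

$$\frac{z_j^+-z_j^-}{z_{j+1}^-}\longrightarrow\frac\omega{c+\eta}\Big(1-\frac\eta\gamma\Big).$$

This proves both assertions. □
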